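# Innovation Bandits with Unknown Learning Rates: A General Index Equation and the Restless Two-Technology Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who backs a young technology pays more today in the hope of cheaper production later. Usually the speed of learning is unknown, and the costs of competing technologies do not stand still. Baumgärtner et al. (2025) characterize the Gittins index of such a technology by a free-boundary integral equation, assuming a known learning rate and frozen idle costs. We first extend their equation beyond diffusions. For any right-continuous, integrable reward process, a continuous adapted process is the index if and only if it solves the equation and meets one pathwise condition at its record times. We then minimize net present cost under constant demand, for Brownian experience curves whose learning rates have independent, arbitrary priors on bounded subsets of $[0,\infty)$. The free boundary becomes a Lipschitz surface. It is the only solution of the equation that is continuous and non-decreasing in the posterior statistic. For two technologies, these surfaces yield an exactly optimal strategy even when both costs receive imperfectly correlated shocks at all times, with variance rates below twice the discount rate. For three technologies, we give an example in which no continuous index rule, strictly increasing in cost, is optimal.

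## 1 Introduction

Choosing between technologies means choosing whose costs will fall. Experience curves quantify this feedback, and their forecast errors are well documented (Lafond et al., 2018). Two sources of error matter for an investor. The learning rate has to be estimated, and cost shocks arrive whether or not a technology is being deployed.

Baumgärtner et al. (2025) treat the allocation problem as a Multi-Armed Bandit (MAB). Their Theorem 1 obtains the Gittins index from stopping boundaries $b_m$, one for each retirement reward $m$, which solve
$$\int_t^\infty e^{-\alpha s}\,E_{t,b_m(t)}\Big[\big(u(c(s))-\alpha m\big)\mathbf 1_{\{c(s)<b_m(s)\}}\Big]ds=0,\qquad t\ge0. \tag{1}$$
Here $u$ is the utility, $\alpha>0$ the discount rate, and the log-cost $c$ is a Brownian motion with known monotone drift. Their derivation rests on smooth fit, and uniqueness is stated without a separate proof. They list parameter uncertainty, correlation, and costs that move without investment as open extensions.

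In this paper, we prove a version of their theorem that needs neither smooth fit nor a Markov state. We use it to handle unknown learning rates for any number of technologies, and all three extensions together for two technologies.

### 1.1 Related Bandit and Optimal Stopping Literature

The standard proof of uniqueness for equations like (1) is due to Peskir (2005); see Christensen et al. (2019) for multidimensional diffusions. These arguments use the Markov structure of the problem. For general processes, El Karoui and Karatzas (1994) and Bank and El Karoui (2004) describe the index by a different identity, which involves its running extremum and hence whole paths. Equation (1) involves only two dates at a time. Our first theorem determines exactly when the two descriptions agree for a continuous process. The link between the running-extremum identity and optimal stopping is due to those authors.

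Stopping under an unknown constant drift has been studied for two-point priors (Décamps et al., 2005; Gaitsgori and Karatzas, 2026) and general priors (Ekström and Vaicenavicius, 2016). On an experience curve the signal weakens over time, so cost and experience no longer determine the posterior. De Angelis and Stabile (2019) prove Lipschitz continuity of stopping boundaries through gradient estimates. We use an entropy bound instead. Explicit index formulas, from Karatzas (1984) to Noba et al. (2026), concern time-homogeneous arms.

Arms that move while idle are called restless (Whittle, 1988), and index rules for them are generally suboptimal (Niño-Mora, 2023). Fryer and Harms (2018) solve a model with one restless and one safe arm. Majd and Pindyck (1989) study one learning curve under price shocks, and Way et al. (2019) study two technologies with static decisions. Our portfolio theorem is a continuous-time form of the index theorem of Nash (1980) for multiplicatively interacting arms. Its proof adapts ideas of Mandelbaum (1987), Weber (1992), and El Karoui and Karatzas (1994). What we add is that the restless two-technology problem has Nash's structure, together with an equation that determines its indices.

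### 1.2 Summary of Contributions

We make three contributions. First, Theorem 1 gives necessary and sufficient conditions, built on (1), for a continuous process to be the index of a general reward process. Second, Theorem 3 proves regularity, the integral equation, and uniqueness among continuous monotone surfaces for Brownian experience curves with a bounded unknown learning rate, under net present cost. Third, Corollary 5 solves the corresponding restless two-technology problem, and Proposition 6 shows that this solution does not extend to three technologies.

### 1.3 Outline

Section 2 sets up the model and Section 3 states the index results. Section 4 applies them to calendar-time shocks. Section 5 discusses limitations and Section 6 concludes. Appendix A collects the assumptions and Appendix B the proofs.

## 2 A portfolio problem with uncertain learning and moving rivals

### 2.1 Cost Dynamics

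Demand is constant and normalized to one. Let $\zeta_i(t)$ be the production assigned to technology $i\in\{1,\dots,d\}$ up to time $t$. Its log-cost is
$$c_i(t)=c_i+X_i(\zeta_i(t))+\sum_{j\ne i}Y_j(\zeta_j(t)). \tag{2}$$
Thus $X_i$ describes how the cost of $i$ moves while $i$ is produced, and $Y_i$ describes how the costs of its rivals move meanwhile. The pairs $(X_i,Y_i)$ are adapted to independent filtrations $\mathcal F^i$. Frozen idle costs correspond to $Y_i=0$.

Our main case is the *experience-curve model*. Dropping the subscript $i$, it reads
$$U(s)=\omega\int_0^s\mu(r)dr+\sigma B(s),\qquad X=U+\kappa B',\qquad Y(s)=\int_0^s\nu(r)dr+\eta B'(s). \tag{3}$$
The Brownian motions $B,B'$ and the learning rate $\omega$ are independent, and $\omega$ has prior $\pi$. The investor observes $U$ and $B'$, which for $\eta\neq0$ amounts to observing $X$ and $Y$. Wright's law with initial deployment $z>0$ is the case $\mu(s)=-1/(z+s)$. The function $\nu$ allows experience to spill over to rivals.

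By Bayes' rule, the posterior of $\omega$ at time $s$ is $\pi_{s,\theta(s)}$, where
$$\theta(s)=\int_0^s\mu\,dU,\qquad \pi_{t,\theta}(d\omega)\propto\exp\Big(\frac{\omega\theta}{\sigma^2}-\frac{\omega^2}{2\sigma^2}\int_0^t\mu^2dr\Big)\pi(d\omega). \tag{4}$$
We write $E_{t,\theta}$ for the model started at time $t$ with $\theta(t)=\theta$ and $\omega\sim\pi_{t,\theta}$.

### 2.2 Net present cost

For $\mathbf s\in[0,\infty)^d$, let $\mathcal F(\mathbf s)=\bigcap_{\varepsilon>0}\bigvee_i\mathcal F^i_{s_i+\varepsilon}$, completed. A *strategy* is a process $\zeta$ with non-negative, non-decreasing coordinates such that $\sum_i\zeta_i(t)=t$ and $\{\zeta(t)\le\mathbf s\}\in\mathcal F(\mathbf s)$ for all $t,\mathbf s$. We minimize
$$J(\zeta)=\sum_iE\int_0^\infty e^{-\alpha t+c_i(t)}d\zeta_i(t)=\sum_iE\int_0^\infty k_i(\zeta_i)\prod_{j\ne i}D_j(\zeta_j)\,d\zeta_i, \tag{5}$$
where $k_i(s)=e^{c_i-\alpha s+X_i(s)}$ and $D_i(s)=e^{-\alpha s+Y_i(s)}$. The movement of idle costs has become a random discount factor. We require a positive, continuous, adapted process $a_i$ with
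$$D_i(s)=E\Big[\int_s^\infty a_i(r)dr\,\Big|\,\mathcal F^i_s\Big]. \tag{6}$$
In model (3), this holds with $a=\rho D$ and $\rho(s)=\alpha-\nu(s)-\eta^2/2$.

## 3 Index Strategies beyond Known and Frozen Experience Curves

### 3.1 The Index Equation for General Rewards

Fix a filtration satisfying the usual conditions. A *gain* is a family $H(s,\gamma)$, $\gamma\in\mathbb R$, that is adapted and right-continuous in $s$, continuous and strictly increasing in $\gamma$, and satisfies $E\int_0^\infty|H(s,\gamma)|ds<\infty$ for each $\gamma$. Put
$$v(S,\gamma)=\operatorname*{ess\,sup}_{S\le\tau\le\infty}E\Big[\int_S^\tau H(s,\gamma)ds\,\Big|\,\mathcal F_S\Big].$$
We call $\Gamma$ the *index* of $H$ if $\{v(S,\gamma)=0\}=\{\gamma\le\Gamma(S)\}$ almost surely, for every $\gamma$ and every bounded stopping time $S$. This determines $\Gamma(S)$ almost surely. For $H=e^{-\alpha s}(u(c(s))+\alpha\gamma)$, the process $-\Gamma$ is the Gittins index in the retirement formulation of Whittle (1980).

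Call $s$ a *record time* of $\Gamma$ if $\Gamma(s)=\max_{[r,s]}\Gamma$ for some $r<s$.

**Theorem 1.** *Let $H$ be a gain. A real-valued, continuous, adapted process $\Gamma$ is the index of $H$ if and only if both of the following hold.*

*(i) For every bounded stopping time $S$,*
$$E\Big[\int_S^\infty H(s,\Gamma(S))\,\mathbf 1_{\{\Gamma(s)<\Gamma(S)\}}ds\,\Big|\,\mathcal F_S\Big]=0. \tag{7}$$

*(ii) Almost surely, $H(s,\Gamma(s))=0$ for Lebesgue-almost every record time $s$.*

*Proof.* See Appendix B.1. ∎

Condition (ii) cannot be dropped, since every non-decreasing process satisfies (7). It holds automatically when the record times form a null set. This gives the original theorem, including uniqueness, without monotonicity of the drift or smoothness of the utility.

**Corollary 2.** *Let $dc=df+\sigma dB$, with $f$ deterministic and Lipschitz and $\sigma>0$. Let $u$ be continuous and strictly decreasing, with $E_{t,x}\int_t^\infty e^{-\alpha s}|u(c(s))|ds<\infty$ for all $t,x$. If $\inf u<\alpha m<\sup u$, then the stopping boundary $b_m$ is Lipschitz and is the only continuous solution of (1).*

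*Proof.* See Appendix B.2. ∎

### 3.2 Indices for Unknown Learning Rates

To a technology in (5) we attach the gain $H(s,\gamma)=e^\gamma a(s)-k(s)$. Then $e^\Gamma$ is the smallest attainable ratio of expected cost to the expected fall in the discount factor $D$. In model (3), write $\Delta X=X(s)-X(t)$ and $\Delta Y=Y(s)-Y(t)$, and define
$$b(t,\theta)=\log\sup_{\tau>t}\frac{E_{t,\theta}\int_t^\tau e^{-\alpha(s-t)}\rho(s)e^{\Delta Y}ds}{E_{t,\theta}\int_t^\tau e^{-\alpha(s-t)}e^{\Delta X}ds}. \tag{8}$$

**Theorem 3.** *In model (3), let $\mu,\nu\le0$ be bounded and Lipschitz, let $\sigma>0$ and $\max(\sigma^2+\kappa^2,\eta^2)<2\alpha$, and let $\pi$ have bounded support in $[0,\infty)$.*

*(a) The function $b$ is finite and Lipschitz on $[0,\infty)\times\mathbb R$, and non-decreasing in $\theta$. The index is*
$$\Gamma(s)=c+X(s)-Y(s)-b(s,\theta(s)). \tag{9}$$

*(b) Among continuous functions that are non-decreasing in $\theta$, the function $b$ is the only one that satisfies, for all $(t,\theta)$,*
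$$\int_t^\infty e^{-\alpha s}E_{t,\theta}\Big[\big(\rho(s)e^{\Delta Y}-e^{b(t,\theta)+\Delta X}\big)\mathbf 1_{\{b(t,\theta)+\Delta X-\Delta Y<b(s,\theta(s))\}}\Big]ds=0. \tag{10}$$

*Proof.* See Appendix B.3. ∎

Given $\omega$, the vector $(\Delta X,\Delta Y,\theta(s))$ is Gaussian, so (10) has an explicit kernel. If $Y=0$, the Gittins index at current log-cost $c$ is $-e^{c-b(t,\theta)}$. If $\pi$ is also a point mass, then $b$ does not depend on $\theta$, and (10) is (1) with $u(c)=-e^c$ and $m=-1$.

### 3.3 The Optimal Strategy

**Theorem 4.** *In model (2), let $X_i,Y_i$ be continuous and start at zero, let $E\int_0^\infty k_i\,ds<\infty$, and assume (6). Suppose each technology has a continuous index $\Gamma_i$, as it does under the assumptions of Theorem 3. Then there is an optimal strategy that, at almost every time, invests only in technologies minimizing $\Gamma_i(\zeta_i(t))$. Moreover,*
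$$\min_\zeta J(\zeta)=\int_0^\infty\prod_{i=1}^dE\big[D_i(\tau_i(x))\big]dx, \tag{11}$$
*where $\tau_i(x)=\inf\{s:e^{\Gamma_i(s)}>x\}$ and $D_i(\infty)=0$.*

*Proof.* See Appendix B.4. ∎

## 4 Application to Calendar-Time Cost Shocks

Consider two technologies with volatilities $s_1,s_2\in(0,\sqrt{2\alpha})$ and correlation $\varrho\in(-1,1)$. For $j\ne i$, choose in (3)
$$\sigma_i=s_i\sqrt{1-\varrho^2},\qquad\kappa_i=\varrho s_i,\qquad\eta_i=s_j.$$
Let $\mu_i,\nu_i,\pi_i$ be as in Theorem 3.

**Corollary 5.** *Under every strategy,*
$$c_i(t)=c_i+\omega_i\int_0^{\zeta_i(t)}\mu_i\,dr+\int_0^{\zeta_j(t)}\nu_j\,dr+N_i(t), \tag{12}$$
*where $(N_1,N_2)$ is a Brownian motion in calendar time, independent of $(\omega_1,\omega_2)$, with volatilities $s_1,s_2$ and correlation $\varrho$. Some optimal strategy invests, at almost every time, only in a technology minimizing*
$$c_i(t)-b_i\big(\zeta_i(t),\theta_i(\zeta_i(t))\big),$$
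*where $b_i$ is the solution of (10) identified in Theorem 3.*

*Proof.* See Appendix B.5. ∎

This restless problem has six state variables. It separates exactly into two equations in two variables each, or in one variable each if the learning rates are known. The rival enters the equation for $b_i$ only through its volatility and the correlation.

Model (2) asks all idle costs to move in parallel. With two technologies this is no restriction, because only one is idle. With three it is. Fix $\omega>0$ and $0<\sigma<\sqrt{2\alpha}$, and let
$$c_1(t)=c_1-\omega\log\Big(1+\frac{\zeta_1(t)}z\Big),\qquad c_2(t)=c_2,\qquad c_3(t)=c_3+\sigma\sum_{j=1}^3B_j(\zeta_j(t)), \tag{13}$$
with independent Brownian motions $B_j$. The first technology learns, the second has constant cost, and the third receives shocks in calendar time.

**Proposition 6.** *In model (13), there are no continuous functions $I_1(z,c)$, $I_2(c)$, $I_3(c)$ of current deployment and log-cost, strictly increasing in $c$, such that from every initial state some optimal strategy invests at almost every time only in technologies with the smallest $I_i$.*

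*Proof.* See Appendix B.6. ∎

## 5 Discussion

Theorem 1 characterizes continuous indices, but it does not assert that every index is continuous. We verify continuity in the models of Corollary 2 and Theorem 3. For unknown learning rates we treat only net present cost and independent bounded priors, and uniqueness is proved among monotone surfaces.

Growing demand, switching costs, and shocks that are autocorrelated or mean-reverting in calendar time are not covered. We also make no claim about numerical schemes for (10).

## 6 Conclusion

Together with a condition at record times, the free-boundary equation for innovation bandits characterizes every continuous index. For Brownian experience curves under net present cost, this determines an optimal strategy when learning rates are bounded and unknown. With two technologies, the strategy remains exactly optimal when idle costs keep moving.

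## A Model Assumptions

**Table A1: Assumptions and where they are used**

| Name | Description | Used in |
|---|---|---|
| Gain | Adapted, right-continuous and integrable in $s$; continuous and strictly increasing in $\gamma$ | Theorem 1 |
| Experience curve | $\mu,\nu\le0$ bounded and Lipschitz; $\sigma>0$; $\sigma^2+\kappa^2<2\alpha$; $\eta^2<2\alpha$ | Theorem 3, Corollary 5 |
| Prior | Bounded support in $[0,\infty)$ | Theorem 3, Corollary 5 |
| Independence | The filtrations $\mathcal F^i$ satisfy the usual conditions and live on the factors of a product space | Theorem 4, Section 4 |
| Portfolio | Constant demand; net present cost; free switching | Theorem 4, Section 4 |

## B Proofs: Index Equations and Optimal Strategies

### B.1 General rewards

Write $E_S$ for expectation given $\mathcal F_S$. Statements about $S$ are made on $\{S<\infty\}$ and proved on the events $\{S\le n,\ |\Gamma(S)|\le n\}$. In this sense, (7) and the definition of the index extend to unbounded $S$. For $\gamma\in[\gamma_1,\gamma_2]$ we have $|H(s,\gamma)|\le|H(s,\gamma_1)|+|H(s,\gamma_2)|$, which justifies the limits below.

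Put $\overline\Gamma_S(s)=\max_{[S,s]}\Gamma$ and $T_\gamma=\inf\{s\ge S:\Gamma(s)\ge\gamma\}$. Consider three identities, each required for all $S$ and $\gamma$:
$$E_S\int_S^\infty H(s,\gamma)\mathbf 1_{\{\Gamma(s)<\gamma\}}ds=0\quad\text{on }\{\Gamma(S)\ge\gamma\}, \tag{B1}$$
$$E_S\int_S^{T_\gamma}H(s,\overline\Gamma_S(s))\mathbf 1_{\{\Gamma(s)<\overline\Gamma_S(s)\}}ds=0, \tag{B2}$$
$$E_S\int_S^{T_\gamma}H(s,\overline\Gamma_S(s))ds=0. \tag{B3}$$
The last is a localized form of the Bank–El Karoui identity. Steps 3 and 4 are known in substance and are included for completeness.

**Step 1: (7) is equivalent to (B1).** On $\{\Gamma(S)\ge\gamma\}$, let $S'$ be the first time from $S$ on at which $\Gamma\le\gamma$. The integrand of (B1) vanishes before $S'$, and by continuity $\Gamma(S')=\gamma$ if $S'<\infty$. So (7) at $S'$ gives (B1).

Conversely, (B1) also holds at the countably valued level $2^{-n}\lfloor2^n\Gamma(S)\rfloor$. Its integrand is left-continuous in $\gamma$, so letting $n\to\infty$ gives (7).

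**Step 2: (B1) implies (B2).** For $\gamma'<\gamma''$, apply (B1) with level $\gamma'$ at both $T_{\gamma'}$ and $T_{\gamma''}$, and subtract:
$$E_S\int_{T_{\gamma'}}^{T_{\gamma''}}H(s,\gamma')\mathbf 1_{\{\Gamma(s)<\gamma'\}}ds=0.$$
On $[T_{\gamma'},T_{\gamma''})$ we have $\gamma'\le\overline\Gamma_S<\gamma''$. Sum over consecutive levels of the grid $\gamma-2^{-n}\mathbb N_0$. This gives (B2) with $\overline\Gamma_S$ rounded down to the grid. The rounded values increase to $\overline\Gamma_S$ as $n\to\infty$, and (B2) follows.

**Step 3: (B3) implies that $\Gamma$ is the index.** Let $\tau\ge S$ and $\tau'=\tau\wedge T_\gamma$. The first passage to $\gamma$ from $\tau'$ on is $T_\gamma$, and $\overline\Gamma_S\ge\overline\Gamma_{\tau'}$ after $\tau'$. By (B3) at $\tau'$, we get $E_{\tau'}\int_{\tau'}^{T_\gamma}H(s,\overline\Gamma_S(s))ds\ge0$. Subtracting this from (B3) at $S$ yields
$$E_S\int_S^{\tau\wedge T_\gamma}H(s,\overline\Gamma_S(s))ds\le0, \tag{B4}$$
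with equality if $\Gamma(\tau)=\overline\Gamma_S(\tau)$ on $\{\tau<\infty\}$.

Fix $\gamma_0$. On $\{\Gamma(S)\ge\gamma_0\}$ we have $H(s,\gamma_0)\le H(s,\overline\Gamma_S(s))$. Since $T_\gamma\to\infty$ as $\gamma\to\infty$, (B4) gives $v(S,\gamma_0)=0$ there. On $\{\Gamma(S)<\gamma_0\}$ we have $T_{\gamma_0}>S$, and $H(s,\gamma_0)>H(s,\overline\Gamma_S(s))$ before $T_{\gamma_0}$. So (B3) gives $v(S,\gamma_0)>0$ there.

**Step 4: the index satisfies (B3).** The process $\int_0^sH(r,\gamma)dr$ is continuous on $[0,\infty]$ and has an integrable supremum. For such rewards, $v(\cdot,\gamma)$ has a càdlàg version, and its first zero from $S$ on, possibly infinite, is optimal (El Karoui, 1981; Peskir and Shiryaev, 2006, Section 2). By the optional section theorem, the sets $\{v(\cdot,\gamma)=0\}$ and $\{\Gamma\ge\gamma\}$ are indistinguishable. Hence $T_\gamma$ is optimal for $v(S,\gamma)$. For $\gamma'<\gamma''$ this gives
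$$E_S\int_{T_{\gamma'}}^{T_{\gamma''}}H(s,\gamma')ds\ \le\ 0\ \le\ E_S\int_{T_{\gamma'}}^{T_{\gamma''}}H(s,\gamma'')ds.$$
Summing over the grids of Step 2 and letting $n\to\infty$ proves (B3).

**Step 5: (B3) implies (B1).** Work on $\{\Gamma(S)\ge\gamma\}$ and fix $\varepsilon>0$. Let $O_\varepsilon$ be the union of the successive intervals after $S$ that begin when $\Gamma$ hits $\gamma-\varepsilon$ and end when it next hits $\gamma$. On each such interval, the running maximum from its left end lies in $[\gamma-\varepsilon,\gamma]$. Applying (B3) at the left ends and summing gives
$$0\le E_S\int_{O_\varepsilon}H(s,\gamma)ds\le E_S\int_S^\infty\big(H(s,\gamma)-H(s,\gamma-\varepsilon)\big)ds.$$
After $S$ we have $\{\Gamma\le\gamma-\varepsilon\}\subset O_\varepsilon\subset\{\Gamma<\gamma\}$. Letting $\varepsilon\to0$ proves (B1).

**Proof of Theorem 1.** If (i) and (ii) hold, Steps 1 and 2 give (B2). Condition (ii) removes the indicator, which gives (B3), and Step 3 applies.

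Conversely, let $\Gamma$ be the index. Steps 4, 5, 1 and 2 give (B3), (i) and (B2). Subtracting (B2) from (B3),
$$E_S\int_S^{T_\gamma}H(s,\Gamma(s))\mathbf 1_{\{\Gamma(s)=\overline\Gamma_S(s)\}}ds=0. \tag{B5}$$
For fixed $s$ and $\gamma'$, right-continuity gives $v(s,\gamma')>0$ on $\{H(s,\gamma')>0\}$. Taking rational $\gamma'\le\Gamma(s)$ shows that $H(s,\Gamma(s))\le0$ almost surely. The integrand in (B5) therefore vanishes almost everywhere. Letting $S$ and $\gamma$ range over the rationals proves (ii). ∎

### B.2 Known experience curves

**Lemma 7.** *Let $\Gamma$ be continuous, and suppose that $P(|\Gamma(s+h)-\Gamma(s)|\le h^{3/4})\to0$ as $h\downarrow0$, for every $s$. Then almost surely its record times form a Lebesgue null set.*

*Proof.* For rationals $r<T$, let $R=\{s\in[r,T]:\Gamma(s)=\overline\Gamma_r(s)\}$. These sets cover the record times. Translation is continuous in $L^1$, so $|R\cap(R-h)|\to|R|$. By Markov's inequality, the set of $s\in[r,T]$ with $\overline\Gamma_r(s+h)-\overline\Gamma_r(s)>h^{3/4}$ has measure at most $h^{1/4}(\overline\Gamma_r(T+h)-\Gamma(r))$, which tends to zero. Hence, along $h=1/n$,
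$$|R|\le\liminf\big|\{s\in[r,T]:|\Gamma(s+h)-\Gamma(s)|\le h^{3/4}\}\big|.$$
Fatou's lemma and Fubini's theorem give $E|R|=0$. ∎

**Proof of Corollary 2.** Let
$$V(t,x)=\sup_\tau E\int_0^\tau e^{-\alpha r}\big(u(x+f(t+r)-f(t)+\sigma B(r))-\alpha m\big)dr.$$
This function is continuous and non-increasing in $x$, and $b_m(t)=\inf\{x:V(t,x)=0\}$. If $f$ is $L$-Lipschitz, replacing $t$ by $t'$ changes $f(t+r)-f(t)$ by at most $2L|t-t'|$. Hence $V(t',x+2L|t-t'|)\le V(t,x)$, and so $b_m(t')\le b_m(t)+2L|t-t'|$.

We have $b_m>-\infty$, since $V>0$ wherever $u(x)>\alpha m$. If $b_m$ were $+\infty$ at one time, it would be so at all times, and never stopping would be optimal. But never stopping has negative value for large $x$, by monotone convergence. So $b_m$ is finite and Lipschitz.

Start the process at any time $t$ and take the gain $H(s,\gamma)=e^{-\alpha s}(u(c(s)-\gamma)-\alpha m)$. By the strong Markov property its index is $c(s)-b_m(s)$, and (7) at the starting time is (1).

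If a continuous function $\beta$ solves (1), then $c(s)-\beta(s)$ satisfies (7), again by the strong Markov property. Its increments are Gaussian with variance $\sigma^2h$, so Lemma 7 gives (ii). By Theorem 1, $\beta=b_m$. ∎

### B.3 Unknown learning rates

#### B.3.1 Monotonicity of the boundary

Let $\hat\omega(t,\theta)$ be the mean of $\pi_{t,\theta}$. Its $\theta$-derivative is the posterior variance divided by $\sigma^2$, so it is non-decreasing and Lipschitz in $\theta$. In terms of the innovation Brownian motion $W$, which is independent of $B'$,
$$dU=\mu\,\hat\omega(s,\theta)ds+\sigma dW,\qquad d\theta=\mu\,dU.$$
This system has a unique strong solution. Hence $(s,\theta,X,Y)$ is strong Markov, and $(W,B')$ generates the investor's filtration.

Start two solutions from $\theta<\theta'$ with the same $(W,B')$. They remain ordered. Since $\mu\le0$, the second has the smaller $\Delta X$, while $\Delta Y$ is the same. By (8), $b(t,\theta)\le b(t,\theta')$.

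#### B.3.2 Lipschitz continuity of the boundary

The supremum in (8) may be approached by stopping times that are nearly immediate. We therefore need estimates of *relative* error that are uniform over stopping times. Let $P^m$ be the law of planar Brownian motion with bounded deterministic drift $m(\cdot)$. For a stopping time $\tau$ of the right-continuous canonical filtration, put
$$F(w,m)=\int_0^\infty w(r)P^m(\tau>r)dr.$$

**Lemma 8.** *If $w>0$ and $\int_r^\infty w\le C_0w(r)$ for all $r$, then*
$$F(w,m')\le\big(1+\sqrt{C_0/2}\,\|m-m'\|_\infty\big)^2F(w,m).$$

*Proof.* Let $p(r)=P^m(\tau>r)$ and $p'(r)=P^{m'}(\tau>r)$. The event $\{\tau>r\}$ is known at time $\tau\wedge r$. Squared Hellinger distance is at most relative entropy, and Girsanov's theorem computes the latter up to $\tau\wedge r$. Thus
$$\big(\sqrt{p'(r)}-\sqrt{p(r)}\big)^2\le\tfrac12\|m-m'\|_\infty^2E^m[\tau\wedge r]=\tfrac12\|m-m'\|_\infty^2\int_0^rp(q)dq.$$
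Multiply by $w(r)$ and integrate. By Fubini's theorem the result is at most $\frac12C_0\|m-m'\|^2_\infty F(w,m)$. The triangle inequality in $L^2(w\,dr)$ finishes the proof. ∎

Regard the duration $\tau-t$ in (8) as a stopping time of the increments of $(U/\sigma,B')$ after $t$. Their laws for different $(t,\omega)$ are equivalent on bounded intervals, so the same stopping rules are available in every state. Condition on $\omega$, and absorb $e^{\Delta Y}$ and $e^{\Delta X}$ by Girsanov's theorem. The numerator of (8) becomes $F(w_1,m_1)$ and the denominator $F(w_2,m_2)$, where
$$w_1(r)=\rho(t+r)e^{-\int_t^{t+r}\rho},\qquad m_1(r)=\big(\omega\mu(t+r)/\sigma,\ \eta\big),$$
$$w_2(r)=e^{-\int_t^{t+r}(\alpha-\omega\mu-(\sigma^2+\kappa^2)/2)},\qquad m_2(r)=\big(\omega\mu(t+r)/\sigma+\sigma,\ \kappa\big).$$
Both decay rates are bounded above and bounded away from zero, so Lemma 8 applies. Below, $C$ denotes constants independent of $t,\theta,\omega,\tau$.

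The weights are bounded below on $[0,1]$ and decay exponentially, and $P^m(\tau>r)$ is non-increasing in $r$. So $F(w_1,m)$ and $F(w_2,m)$ are both comparable to $\int_0^1P^m(\tau>r)dr$. With Lemma 8, this gives
$$F(w_1,m_1)\le CF(w_1,m_2)\le CF(w_2,m_2).$$
Thus $b<\infty$. Taking $\tau=\infty$ shows $b>-\infty$.

Now replace $t$ by $t'$. Since $\mu$ and $\nu$ are bounded and Lipschitz, each $\log w_j(r)$ and each $m_j(r)$ changes by at most $C|t-t'|$, uniformly in $r$. By Lemma 8, applied in both directions, each $\log F(w_j,m_j)$ changes by at most $C|t-t'|$. By (4) and the bounded support of $\pi$,
$$\Big|\log\frac{d\pi_{t',\theta'}}{d\pi_{t,\theta}}\Big|\le C\big(|t-t'|+|\theta-\theta'|\big).$$
Integrate over $\omega$. The logarithms of the numerator and the denominator in (8) are then Lipschitz in $(t,\theta)$, uniformly in $\tau$. Hence $b$ is Lipschitz.

#### B.3.3 Integral equation and uniqueness

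By the strong Markov property and (8), $v(S,\gamma)=0$ exactly when $\gamma\le c+X(S)-Y(S)-b(S,\theta(S))$. So (9) is the index, and it is continuous. Apply Theorem 1 to the model started at $(t,\theta)$. Equation (7) at $S=t$, divided by $e^{c+X(t)-b(t,\theta)}$, is (10).

Let $\beta$ be a continuous solution of (10) that is non-decreasing in $\theta$, and define $\Gamma'$ by (9) with $\beta$ in place of $b$. By the strong Markov property, $\Gamma'$ satisfies (7).

To check (ii), put $\xi=\sigma(B(s+h)-B(s))$. Condition on $\omega$, on $B'$, on $B$ up to time $s$, and on the Brownian bridge of $B$ over $[s,s+h]$. Then $\xi$ is still $N(0,\sigma^2h)$, and
$$\Gamma'(s+h)-\Gamma'(s)=x_0+\xi-\beta(s+h,\theta_0+\bar\mu\xi),\qquad\bar\mu=\frac1h\int_s^{s+h}\mu\,dr\le0,$$
where $x_0,\theta_0$ are fixed by the conditioning. The right side increases in $\xi$ at rate at least one. Therefore
$$P\big(|\Gamma'(s+h)-\Gamma'(s)|\le h^{3/4}\big)\le\frac{2h^{3/4}}{\sigma\sqrt{2\pi h}}\to0.$$
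Lemma 7 gives (ii), so $\Gamma'$ is the index by Theorem 1. Evaluating at the arbitrary starting state gives $\beta=b$. This proves Theorem 3. ∎

### B.4 Optimality of the index strategy

Put $\Lambda_i(s)=\exp(\max_{[0,s]}\Gamma_i)$ and $R_i(s)=\int_s^\infty a_i\,dr$. Letting $\gamma\to\infty$ in (B4) gives, for every $\mathcal F^i$-stopping time $\tau$,
$$E\int_0^\tau k_i\,ds\ge E\int_0^\tau\Lambda_ia_i\,ds. \tag{B6}$$
Equality holds if $\Gamma_i$ is at its running maximum at $\tau$ whenever $\tau<\infty$.

**Step 1: sampling.** For a strategy $\zeta$, let $\mathcal G_t$ consist of the events $A$ with $A\cap\{\zeta(t)\le\mathbf s\}\in\mathcal F(\mathbf s)$ for all $\mathbf s$. Let $\xi_j$ be integrable and $\mathcal F^j_\infty$-measurable, with càdlàg martingales $M_j(s)=E[\xi_j|\mathcal F^j_s]$. Then
$$E\Big[\prod_j\xi_j\,\Big|\,\mathcal G_t\Big]=\prod_jM_j(\zeta_j(t)). \tag{B7}$$
This is multiparameter optional sampling (Kurtz, 1980). Indeed, independence gives $E[\prod_j\xi_j|\mathcal F(\mathbf s)]=\prod_jM_j(s_j)$. The identity then holds at $\zeta(t)$ rounded up to a dyadic grid, and right-continuity and uniform integrability give the limit.

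Take $\xi_j=R_j(0)$. Then $R_j(s)=\xi_j-\int_0^sa_j$ and, by (6), $D_j(s)=M_j(s)-\int_0^sa_j$. Expanding the product and using (B7) for each subset of factors gives
$$E\Big[\prod_{j\ne i}R_j(\zeta_j(t))\,\Big|\,\mathcal G_t\Big]=\prod_{j\ne i}D_j(\zeta_j(t)).$$
The process $\zeta_i$ is Lipschitz, and both $k_i(\zeta_i(t))$ and the upper left derivative of $\zeta_i$ at $t$ are $\mathcal G_t$-measurable. So we may replace $D_j$ by $R_j$ in (5).

**Step 2: replacing costs by indices.** The weight $\Pi_i(t)=\prod_{j\ne i}R_j(\zeta_j(t))$ is continuous and non-increasing. For $y>0$, let $S_y$ be the value of $\zeta_i$ at the first time when $\Pi_i\le y$. If there is no such time, the other coordinates stay bounded, so $\zeta_i\to\infty$, and we set $S_y=\infty$. For any $g\ge0$,
$$\int_0^\infty g(\zeta_i)\Pi_i\,d\zeta_i=\int_0^\infty\!\!\int_0^{S_y}g(s)\,ds\,dy.$$
The event $\{S_y<s\}$ is the union over rational $t$ of $\{\zeta_i(t)<s,\ \Pi_i(t)\le y\}$. It therefore belongs to $\mathcal F^i_s\vee\bigvee_{j\ne i}\mathcal F^j_\infty$. So, conditionally on the other technologies, $S_y$ is an $\mathcal F^i$-stopping time. By (B6),
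$$J(\zeta)\ge E\sum_i\int_0^\infty\Lambda_i(\zeta_i)a_i(\zeta_i)\Pi_i\,d\zeta_i=\int_0^\infty E\sum_i\int_0^\infty\mathbf 1_{\{\zeta_i>\tau_i(x)\}}a_i(\zeta_i)\Pi_i\,d\zeta_i\,dx. \tag{B8}$$

**Step 3: a pathwise bound.** Fix $x$. The product $\prod_jR_j(\zeta_j(t)\vee\tau_j(x))$ decreases to zero as $t\to\infty$. By the product rule,
$$\prod_jR_j(\tau_j(x))=\sum_i\int_0^\infty\mathbf 1_{\{\zeta_i>\tau_i(x)\}}a_i(\zeta_i)\prod_{j\ne i}R_j(\zeta_j\vee\tau_j(x))\,d\zeta_i. \tag{B9}$$
The product inside the integral is at most $\Pi_i$. By independence and (6), the left side has expectation $\prod_jE[D_j(\tau_j(x))]$. Thus $J(\zeta)$ is at least the right side of (11).

**Step 4: attaining the bound.** Order the units of production $(i,s)$ lexicographically by $(\Lambda_i(s),i,s)$. An initial segment of this order meets each technology in an interval starting at zero, so it defines a vector of lengths. These vectors form a chain.

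For each $t$, one of them has sum $t$. Indeed, the union of the segments of total length at most $t$ has length at most $t$. The intersection of those of length greater than $t$ has length at least $t$. The two differ by at most one point. Call the resulting vector $\zeta^*(t)$.

To check that $\zeta^*$ is a strategy, fix $\mathbf s$ and $\varepsilon>0$, and repeat the construction with $\Lambda_i=\infty$ on $[s_i+\varepsilon,\infty)$. The new path is measurable with respect to $\bigvee_i\mathcal F^i_{s_i+\varepsilon}$. It agrees with $\zeta^*$ until some coordinate reaches $s_i+\varepsilon$. Hence $\{\zeta^*(t)\le\mathbf s\}\in\mathcal F(\mathbf s)$.

For $d\zeta_i^*$-almost every $t$, the vector $\zeta^*(t)$ describes the predecessors of $(i,s)$, where $s=\zeta_i^*(t)$. Therefore
$$\zeta_j^*(t)=\begin{cases}\inf\{r:\Lambda_j(r)>\Lambda_i(s)\},&j<i,\\ \inf\{r:\Lambda_j(r)\ge\Lambda_i(s)\},&j>i.\end{cases} \tag{B10}$$
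This has three consequences.

- We have $\Gamma_i(s)\le\log\Lambda_i(s)\le\Gamma_j(\zeta_j^*(t))$, so only technologies with the smallest index are used.
- The weight $\Pi_i$ is a non-increasing function of $\Lambda_i(s)$, and this function depends only on the other technologies. It is zero for units that are never reached, because $R_j(\infty)=0$. Given the other technologies, $S_y$ is thus $0$, $\infty$, or a first passage time of $\Lambda_i$ to or above a fixed level. So (B6), and hence (B8), holds with equality.
- If $s>\tau_i(x)$, then $\zeta_j^*(t)\ge\tau_j(x)$ for all $j$. So the product inside the integral in (B9) equals $\Pi_i$.

Thus $J(\zeta^*)$ equals the right side of (11), which proves Theorem 4. ∎

### B.5 Two technologies

By (2) and (3), equation (12) holds with $N(t)=W_1(\zeta_1(t))+W_2(\zeta_2(t))$. Here $W_1,W_2$ are independent planar Brownian motions with the same covariance matrix $\Sigma$, given by $s_1,s_2,\varrho$.

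Enlarge each $\mathcal F^j$ by $\omega_j$. For $\lambda\in\mathbb R^2$, apply (B7) to the martingales $\exp(\mathrm i\lambda\cdot W_j(s)+\lambda^\top\Sigma\lambda\,s/2)$, stopped at a large fixed time. Since $\zeta_1+\zeta_2=t$, the process $\exp(\mathrm i\lambda\cdot N(t)+\lambda^\top\Sigma\lambda\,t/2)$ is a martingale. Hence $N$ is a Brownian motion in a filtration that contains $(\omega_1,\omega_2)$ at time zero.

By (2) and (9), the quantity $c_i(t)-b_i(\zeta_i(t),\theta_i(\zeta_i(t)))$ equals $\Gamma_i(\zeta_i(t))+\sum_jY_j(\zeta_j(t))$. The sum does not depend on $i$, so Corollary 5 follows from Theorems 3 and 4. ∎

### B.6 Three technologies

Suppose that $I_1,I_2,I_3$ exist. Write $C_i=e^{c_i}$ and $n(z)=\alpha\int_0^\infty e^{-\alpha s}(1+s/z)^{-\omega}ds$. Using technology 1 forever costs $C_1n(z)/\alpha$. As in B.5, $c_3(t)$ is a Brownian motion under every strategy.

**Step 1: if $C_1n(z)<C_2$, the index rule never uses technology 2.** Suppose that $I_1(z,c_1)>I_2(c_2)$. By continuity the rule never uses technology 1, whatever $c_3$ is. Its cost is then at least $E\int_0^\infty e^{-\alpha t}\min(C_2,e^{c_3(t)})dt$, which tends to $C_2/\alpha$ as $c_3\to\infty$. This contradicts optimality, so $I_1(z,c_1)\le I_2(c_2)$.

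Applying this with a slightly smaller $c_2$ makes the inequality strict. The cost of using technology 1 forever only falls with deployment. So $I_1<I_2$ at every later state as well.

**Step 2: the pair $\{1,3\}$.** Let $C_1=1$. Without technology 2, the model has the form (2), with
$$X_1(s)=-\omega\log(1+s/z),\qquad Y_1=\sigma B_1,\qquad X_3=\sigma B_3,\qquad Y_3=0.$$
Put $\varphi(x)=x+\sigma\sqrt{x/2}$. By Theorem 3 and time-homogeneity, $\Gamma_3=\Gamma_3(0)+\sigma B_3$. Stopping when $B_3$ reaches $\varepsilon$ gives
$$e^{\Gamma_3(0)}\le\lim_{\varepsilon\downarrow0}\frac{C_3\big(1-e^{(\sigma-\sqrt{2\alpha})\varepsilon}\big)}{(\alpha-\sigma^2/2)\big(1-e^{-\sqrt{2\alpha}\,\varepsilon}\big)}=\frac{C_3}{\varphi(\alpha)}.$$

For technology 1, put $\alpha'=\alpha+\omega/z$ and $\lambda=\sqrt{2\alpha'}$. We have $e^{\sigma x}\ge1+\frac\sigma\lambda(1-e^{-\lambda x})$ for all $x$, and $e^{-\alpha's-\lambda B_1(s)}$ is a positive martingale. Hence, for every stopping time $\tau$,
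$$E\int_0^\tau a_1\,ds\le1-E\big[e^{-\alpha'\tau+\sigma B_1(\tau)};\tau<\infty\big]\le\Big(1+\frac\sigma\lambda\Big)E\big[1-e^{-\alpha'\tau}\big]\le\varphi(\alpha')\,E\int_0^\tau k_1\,ds.$$
The last step uses $k_1(s)\ge e^{-\alpha's}$. Thus $e^{\Gamma_1(0)}\ge1/\varphi(\alpha')$. Since $X_1$ is deterministic and Lipschitz, so is $\Gamma_1+\sigma B_1$. Both indices are therefore continuous, and Theorem 4 applies to the pair.

**Step 3: a contradiction.** As $z\to\infty$,
$$n(z)=1-\frac{\omega}{\alpha z}+O(z^{-2}),\qquad\frac{\varphi(\alpha)}{\varphi(\alpha')}=1-\frac{\omega\,\varphi'(\alpha)}{z\,\varphi(\alpha)}+O(z^{-2}).$$
Since $\varphi'(\alpha)/\varphi(\alpha)<1/\alpha$, for large $z$ we can choose
$$n(z)<C_2<C_3<\varphi(\alpha)/\varphi(\alpha').$$
By Step 1, the optimal cost for three technologies then equals the optimal cost for the pair. By Step 2, $\Gamma_3(0)<\Gamma_1(0)$.

Take $\varepsilon>0$ smaller than both $\Gamma_1(0)-\Gamma_3(0)$ and $c_3-c_2$. The optimal pair strategy $\zeta^*$ uses technology 3 at least until $|c_3(t)-c_3|$ reaches $\varepsilon$. During this period technology 2 is strictly cheaper, so use it instead. Afterwards continue as $\zeta^*$ would, with the observed piece of $B_2$ followed by $B_3$ in the role of $B_3$. The cost paths have the same law as before, and the net present cost is strictly smaller. This contradiction proves Proposition 6. ∎
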